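\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\Hr}{\mathcal H_r}
\newcommand{\Sm}{\mathcal S}
\newcommand{\wX}{\widetilde X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nM}[1]{\|#1\|_{\M}}
\DeclareMathOperator{\rank}{rank}

\title{Stochastic variance reduced gradient for affine rank minimization:\\ one measurement per step at the sharp isometry threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Han, Nie, Lu and Ng proved that stochastic variance reduced gradient with rank-$r$ hard thresholding (SVRG-ARM) converges linearly in expectation if $\delta_{3r}\le1/71$, with the upper isometry bound imposed on every batch. We remove the bound on the batches, so that an inner step may use a single measurement. We also relax the condition on the whole operator to $\delta_{2r}<1/2$, and to $\delta_{2r}<1/(1+\sqrt{r_*/r})$ for targets of rank at most $r_*\le r$. With a small constant step and nondegenerate sampling, the unchanged algorithm converges linearly in expectation from every starting point that is not a fixed point. If the first step of each inner loop is made longer, it converges from every starting point at a dimension-free rate. Neither rate depends on the condition number of the target, and in both results the threshold cannot be raised.
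\end{abstract}

\section{Introduction}
Many tasks in imaging, signal processing and machine learning ask for a low-rank matrix that is consistent with a few linear measurements. Let $X^*\in\mathbb R^{n_1\times n_2}$ be nonzero with rank at most $r_*$, and let $y=\mathcal A(X^*)$ have entries $y_\ell=\ip{A_\ell}{X^*}$, $\ell=1,\dots,m$. The affine rank minimization problem is
\[
\min_X\ \rank(X)\quad\text{subject to}\quad y=\mathcal A(X).
\]
Guarantees are usually stated through the restricted isometry constants $\delta_s$ of $\mathcal A$ \cite{RFP}. Nuclear norm minimization succeeds when $\delta_{2r_*}<1/\sqrt2$ \cite{CZ}.

Nonconvex methods search among matrices of rank at most $r$, where $r_*\le r<\min(n_1,n_2)$. The least squares loss has no spurious local minimum there when the isometry constant is below
\[
\delta_*=\frac1{1+\sqrt{r_*/r}}\ \ge\ \frac12,
\]
and this value is sharp \cite{RZ,MZ}. Among greedy algorithms, singular value projection (SVP) was first shown to converge for $\delta_{2r}<1/3$ \cite{JMD}. T.~Zhang \cite{TZ} extended this to $\delta_{2r}<\delta_*$. These two results use exact gradients and long steps.

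The stochastic guarantees are weaker. Stochastic hard thresholding is analysed in \cite{NNW} under an upper isometry bound for each batch. The variance reduced method of \cite{Li} needs $r/r_*$ to exceed the square of a batch condition number. The factored method of \cite{ZWG} needs $\delta_{4r}<1/16$, restricted isometry of each batch, and a good initial point. Han, Nie, Lu and Ng \cite{Han} combined SVRG \cite{JZ} with hard thresholding. Their Theorem~3.1 gives global linear convergence in expectation provided that, for some $\delta\le1/71$, every batch $i$ and every $Z$ of rank at most $3r$,
\begin{equation}\label{old}
\tfrac1m\|\mathcal A(Z)\|_2^2\ge(1-\delta)\nF Z^2,\qquad \tfrac1{|i|}\|\mathcal A_i(Z)\|_2^2\le(1+\delta)\nF Z^2 .
\end{equation}
They remark that this condition may not be optimal.

Condition \eqref{old} also forces large batches. Testing the first inequality on matrix units gives an $\ell$ with $\nF{A_\ell}^2\ge(1-\delta)n_1n_2$. Suppose $3r\le\min(n_1,n_2)$, and test the second on the best rank-$3r$ approximation of $A_\ell$. This gives $|i|\ge3r\max(n_1,n_2)\frac{1-\delta}{1+\delta}$ for any batch containing $\ell$, which exceeds the number of degrees of freedom of $X^*$.

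Small batches call for short steps, and short steps bring two difficulties. The iteration can have spurious fixed points however small $\delta_{2r}>0$ is, and the SVRG noise vanishes when the snapshot sits at one. Moreover, the curvature of the set of rank-$r$ matrices is unbounded as $\sigma_r(X)\to0$. We prove the following results, for batches of any size and for $\delta_{2r}<\delta_*$.
\begin{itemize}
\item Theorem~\ref{main} treats the unchanged algorithm with a small constant step. It converges linearly in expectation from every start that is not a fixed point, in particular from $0$. The sampling must have nondegenerate variance. This holds for Gaussian measurements, and for every admissible operator if measurements are drawn in signed pairs. For a fixed inner loop length the iteration bound is polynomial in the dimension, though of high degree.
\item Theorem~\ref{fast} gives the first inner step, whose direction is the exact gradient in any case, its own length. No condition on the start or on the variance is then needed, and the rate is dimension-free. Near $X^*$, long inner loops make the contraction factor arbitrarily small.
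\item Section~\ref{examples} shows that $\delta_*$ cannot be raised in either theorem, and that the further hypotheses of Theorem~\ref{main} cannot be dropped.
\end{itemize}

The number $\delta_*$ and the deterministic geometry behind it are not new. Lemmas~\ref{geom}, \ref{cert} and \ref{long} are versions of estimates in \cite{TZ}, proved here in the form we need. Escaping saddles through sampling noise, and enlarging the step periodically, both appear for smooth problems in \cite{DKLH}. The quantitative results for variance reduced methods in \cite{GLWW,LTZB} add a perturbation or a plain stochastic gradient step, and \cite{QMMZ} studies asymptotic avoidance with vanishing noise. Our contribution is the global analysis of the thresholded stochastic steps, uniformly in the singular values of the iterates and of $X^*$.

\begin{center}
\begin{tabular}{l}
\hline
Algorithm 1: SVRG-ARM. The algorithm of \cite{Han} is the case $\eta_0=\eta$.\\
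\hline
{\bf Input}: $n$, $r$, $y$, $\mathcal A$, $\eta_0$, $\eta$, and $\wX_0$ of rank at most $r$. Put $\eta_t=\eta$ for $t\ge1$.\\
{\bf for} $k=0,1,\dots$ {\bf do}\\
\qquad $X_0=\wX_k$; compute $\nabla F(\wX_k)$\\
\qquad {\bf for} $t=0,\dots,n-1$ {\bf do}\\
\qquad\qquad draw a batch $i_t$\\
\qquad\qquad $X_{t+1}=\Hr\big(X_t-\eta_t(\nabla f_{i_t}(X_t)-\nabla f_{i_t}(\wX_k)+\nabla F(\wX_k))\big)$\\
\qquad $\wX_{k+1}=X_n$\\
\hline
\end{tabular}
\end{center}

\section{SVRG algorithm for affine rank minimization}
The losses in Algorithm 1 are
\[
F(X)=\frac1m\sum_{\ell=1}^m(y_\ell-\ip{A_\ell}X)^2,\qquad f_i(X)=\frac1{|i|}\sum_{\ell\in i}(y_\ell-\ip{A_\ell}X)^2 .
\]
The map $\Hr$ keeps the $r$ leading terms of a singular value decomposition, with ties broken by any fixed rule. We omit the stopping test.

Put $\M_iZ=|i|^{-1}\sum_{\ell\in i}\ip{A_\ell}ZA_\ell$, $\M=\M_{\{1,\dots,m\}}$ and $\nM Z^2=\ip Z{\M Z}$. The batches are independent and identically distributed nonempty sets with $\E\M_i=\M$. The main example is one uniformly chosen index. We have $F(X)=\nM{X-X^*}^2$. With $G(X)=\M(X-X^*)$ and $h=2\eta$, an inner step of size $\eta$ reads
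\[
X_{t+1}=\Hr(X_t-hV_t),\qquad V_t=G(X_t)+\xi_t,\qquad \xi_t=(\M_{i_t}-\M)(X_t-\wX_k).
\]
We write $\|\cdot\|$ for the spectral or operator norm and $\|\cdot\|_*$ for the nuclear norm. Fix $\Lambda,\Gamma\ge1$ with
\[
\max_\ell\nF{A_\ell}^2\le\Lambda,\qquad r\max_\ell\|A_\ell\|^2\le\Gamma .
\]
Then $0\preceq\M_i\preceq\Lambda I$ and $\|\M_i-\M\|\le\Lambda$. The symbols $C$ and $O(\cdot)$ involve absolute constants only, unless stated otherwise.

A \emph{frame} for a matrix $X$ of rank at most $r$ is a pair of rank-$r$ orthogonal projectors with $X=\Pi X\Xi$. Given a frame, put
\[
\Pi^\perp=I-\Pi,\qquad \Xi^\perp=I-\Xi,\qquad P^\perp Z=\Pi^\perp Z\Xi^\perp,\qquad P=I-P^\perp .
\]
Matrices in the range of $P$ have rank at most $2r$. If $X=\Hr(W)$, we use the frame of the retained singular vectors. The \emph{residual} $Q=W-X$ then satisfies
\begin{equation}\label{res}
PQ=0,\qquad \|Q\|\le\sigma_r(X).
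\end{equation}
Finally, let $\rank X\le r$, $X^+=\Hr(X-hV)$ and $D=X^+-X$. The Eckart--Young theorem gives $\nF{D+hV}\le\nF{hV}$, and therefore
\begin{equation}\label{desc}
F(X^+)-F(X)\le-\nF D^2/h+2\ip{G(X)-V}D+\nM D^2 .
\end{equation}

\section{Linear convergence analysis of SVRG-ARM}
In this section $\eta_0=\eta$. We begin with the hypotheses and three deterministic lemmas.

\begin{definition}[\cite{RFP}]
The restricted isometry constant $\delta_s$ is the least number such that $(1-\delta_s)\nF Z^2\le\nM Z^2\le(1+\delta_s)\nF Z^2$ whenever $\rank Z\le s$. We write $\delta=\delta_{2r}$ and $\gamma=\delta_*-\delta$.
\end{definition}

\begin{definition}
For $0<\omega\le1$, the sampling is \emph{$\omega$-nondegenerate} if $\operatorname{Var}\ip Y{\M_iZ}\ge\omega^2\nF Y^2\nF Z^2$ for all $Y,Z$ of rank at most $2r$.
\end{definition}

\begin{lemma}\label{geom}
Let $X$ have a frame, let $\rank Y\le\ell\le r$, and let $0<s\le1$. Then
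\[
2s\sqrt{r/\ell}\;\sigma_r(X)\|P^\perp Y\|_*\le\nF{P(Y-X)}^2+s^2\nF{P^\perp Y}^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\sigma=\sigma_r(X)>0$. Put $\tau=\sigma\sqrt{r/\ell}$. Let $J$ be the partial isometry in the polar decomposition of $P^\perp Y$, and let $k\le\ell$ be its rank. The matrix $Y_s=(\Pi+\sqrt s\,\Pi^\perp)Y(\Xi+\sqrt s\,\Xi^\perp)$ has rank at most $\ell$, while $X+\tau J$ has $r+k$ singular values that are at least $\sigma$. By Eckart--Young,
\[
\nF{X+\tau J-Y_s}^2\ge(r+k-\ell)\sigma^2\ge k\tau^2=\nF{\tau J}^2 .
\]
Expanding gives $2s\tau\|P^\perp Y\|_*\le\nF{Y_s-X}^2$. Comparing the four blocks of $Y_s-X$ with those of $Y-X$ finishes the proof.
\end{proof}

\begin{lemma}\label{cert}
Suppose $\gamma>0$, and let $X\ne X^*$ have a frame. There is a matrix $Z$ with $\rank Z\le2r$, $\nF Z\le1$ and $\|P^\perp Z\|_*\le\sqrt r$ such that
\[
\ip{G(X)}Z\ge(1+\delta_*)\sigma_r(X)\|P^\perp Z\|_*+\tfrac\gamma2\nF{X-X^*}.
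\]
\end{lemma}
\begin{proof}
Put $s=\delta_*$, $u=P(X-X^*)$, $v=P^\perp X^*$ and $q^2=\nF u^2+s^2\nF v^2$. Then $X-X^*=u-v$. The columns of $u$ and $v$ lie in the sum of the ranges of $\Pi$ and $X^*$, so every combination of $u$ and $v$ has rank at most $2r$. The compression of $\M-I$ to their span thus has norm at most $\delta$, and
\begin{align*}
\ip{G(X)}{u-s^2v}&\ge q^2-\tfrac\delta2\big(s\nF{u-v}^2+s^{-1}\nF{u-s^2v}^2\big)\\
&=\Big(1-\delta\,\frac{1+s^2}{2s}\Big)q^2\ \ge\ \Big(\frac{1-s^2}2+\gamma\Big)q^2 .
\end{align*}
Since $\sqrt{r/r_*}=s/(1-s)$, Lemma~\ref{geom} gives $s^2\sigma_r(X)\|v\|_*\le(1-s)q^2/2$. Take $Z=(u-s^2v)/q$ and use $q\ge\nF{X-X^*}/2$.
\end{proof}

Although $\Hr$ is discontinuous, a thresholded iteration cannot stop abruptly.

\begin{lemma}\label{stop}
Let $\rank X_0\le r$, $X_1=\Hr(X_0-B_0)$ and $X_2=\Hr(X_1-B_1)$. Then
\[
\nF{X_1-X_0}\le8\big(\nF{X_2-X_1}+\nF{B_1-B_0}\big).
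\]
\end{lemma}
\begin{proof}
Let $x$ be the left side and $b$ the sum in parentheses. Index frames and residuals by $1$ and $2$. Then
\begin{equation}\label{diff}
X_1-X_0=Q_2-Q_1+\Delta,\qquad \Delta=X_2-X_1+B_1-B_0,\qquad\nF\Delta\le b .
\end{equation}
As $\Pi_1$ and $\Pi_2$ have equal rank, \eqref{res} yields
\[
\nF{\Pi_1Q_2}\le\sigma_r(X_2)\nF{\Pi_1\Pi_2^\perp}=\sigma_r(X_2)\nF{\Pi_1^\perp\Pi_2}\le\nF{\Pi_1^\perp X_2}\le b .
\]
The same bound holds for $Q_2\Xi_1$, so $\nF{P_1Q_2}\le\sqrt2\,b$. Symmetrically, $\nF{P_2Q_1}\le\sqrt2\,b$. Hence $\nF{P_j(X_1-X_0)}\le2.5b$ for $j=1,2$.

Lemma~\ref{geom} with $\ell=r$ and $s=1/2$ shows that
\[
|\ip{Q_j}Y|\le\nF{P_j(Y-X_j)}^2+\tfrac14\nF{P_j^\perp(Y-X_j)}^2\qquad(\rank Y\le r).
\]
Pairing \eqref{diff} with $X_1-X_0$ now gives
\begin{align*}
x^2&\le bx+|\ip{Q_1}{X_0}|+|\ip{Q_2}{X_1}|+|\ip{Q_2}{X_0}|\\
&\le bx+\big[(2.5b)^2+x^2/4\big]+b^2+\big[(3.5b)^2+(x+b)^2/4\big].
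\end{align*}
Thus $x^2\le3bx+39.5b^2$, and $x\le8b$.
\end{proof}

For the rest of this section we number the iterates consecutively across outer loops, so that $\wX_k=X_{kn}$. Write $D_j=X_{j+1}-X_j$, $F_j=F(X_j)$ and $G_j=G(X_j)$. Let $\E_j$ denote expectation given the batches that produced $X_1,\dots,X_j$.

\begin{lemma}\label{path}
If $9^nh\Lambda\le10^{-3}$, then for every operator and every sequence of batches,
\[
\nF{D_{j-1}}\le9\nF{D_j},\qquad \nF{\xi_j}\le9^n\Lambda\nF{D_{j-1}}\qquad(j\ge1),
\]
\[
h\nF{\xi_j}\le\nF{D_j}/100,\qquad F_{j+1}\le F_j-\nF{D_j}^2/(2h)\qquad(j\ge0).
\]
\end{lemma}
\begin{proof}
Assume the first inequality for all indices below $j$. Each of $X_j$ and $X_{j-1}$ differs from its snapshot by a sum of increments among $D_{j-n},\dots,D_{j-1}$. So $\nF{\xi_j}$ and $\nF{\xi_{j-1}}$ are at most $9^n\Lambda\nF{D_{j-1}}$, and $h\nF{V_j-V_{j-1}}\le\nF{D_{j-1}}/72$. Lemma~\ref{stop} gives $\nF{D_{j-1}}\le8\nF{D_j}+\nF{D_{j-1}}/9$, which closes the induction. The third inequality follows from the first two and $\xi_0=0$. The fourth then follows from \eqref{desc}.
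\end{proof}

The loss alone does not measure progress near a spurious fixed point, where the steps are tiny. We therefore divide it by a small power of the step length. Let $c_0\le10^{-3}$ be a sufficiently small absolute constant, and suppose that
\begin{equation}\label{par}
0<h\le\frac{c_0\gamma}{9^nn_1n_2\Lambda},\qquad N=\Big\lceil\frac{400n}{\gamma^3\omega^2h^5}\Big\rceil,\qquad\kappa=\frac1{9N^7}.
\end{equation}
If $D_0\ne0$, Lemma~\ref{path} shows that all $D_j$ and all $F_j$ are nonzero. We may then define
\[
\Psi_j=F_j\big(\sqrt{F_j}/\nF{D_{j-1}}\big)^\kappa\qquad(j\ge1).
\]

\begin{lemma}\label{escape}
Suppose that $\gamma>0$, $n\ge2$, the sampling is $\omega$-nondegenerate, \eqref{par} holds and $D_0\ne0$. Then $\E_j\Psi_{j+N}\le(1-\kappa/2)\Psi_j$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Condition on the past and shift the indices so that the given time is $0$. Put $R=\nF{X_0-X^*}$ and $\epsilon=N^{-3}$. Call $j\in\{0,\dots,N\}$ \emph{quiet} if $D_{-1},\dots,D_{j-1}$ all have Frobenius norm at most $\epsilon R$. In Steps 1--4 we assume that $0$ is quiet.

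\medskip\noindent\emph{Step 1: the base point.}
The update can be written as
\begin{equation}\label{exact}
-hG_{j+1}=Q_{j+1}+(I-h\M)D_j+h\xi_j .
\end{equation}
Let $g_j=P_jG_j$, $G^\perp=P_0^\perp G_0$, $\nu=\|G^\perp\|$ and $\sigma=\sigma_r(X_0)$. Taking $j=-1$ in \eqref{exact} gives
\[
h\nF{g_0}\le2\epsilon R,\qquad h\nu\le\sigma+2\epsilon R .
\]
In particular $\nF{g_0}\le\gamma R/4$. The matrix $Z$ of Lemma~\ref{cert} satisfies $\ip{G_0}Z\le\nF{g_0}+\nu\|P_0^\perp Z\|_*$, so
\[
\nu\ge(1+\delta_*)\sigma+\gamma R/(4\sqrt r).
\]
Therefore $h\nu\ge h^2R/4\ge20\epsilon R$, and $\sigma\ge0.9h\nu\ge h^2R/5$. With $\vartheta=\nu/\sigma$ we obtain
\begin{equation}\label{ratio}
1+\delta_*\le\vartheta\le10/(9h).
\end{equation}
Put $\mu=h^2/N$. If $j$ is quiet, then $X_{-1},\dots,X_j$ lie within $N\epsilon R\le\mu\sigma$ of $X_0$, and so they have rank $r$.

\medskip\noindent\emph{Step 2: an implicit linearization.}
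For two rank-$r$ matrices $X$ and $X'=X+D$,
\begin{equation}\label{proj}
\Pi'-\Pi=\Pi^\perp DX'^\dagger+(X^\dagger)^TD^T\Pi'^\perp .
\end{equation}
Applying this to the transposes gives a formula for $\Xi'-\Xi$. Wedin's bound \cite{We} for matrices of equal rank states that $\|X'^\dagger-X^\dagger\|\le2\|X'^\dagger\|\|X^\dagger\|\|D\|$. Along quiet times, the projectors are thus within $O(\mu)$ of those at $X_0$, and the pseudoinverses are within $O(\mu/\sigma)$ of $X_0^\dagger$.

Suppose that $j+1$ is quiet, and write $\approx$ for equality up to $O(\mu\nF{D_j})$ in Frobenius norm. Since $\Pi_{j+1}^\perp D_j\Xi_j^\perp=0$, we have $D_j\approx P_0D_j$. On the range $T$ of $P_0$ define
\[
\mathcal CD=(X_0^\dagger)^TD^TG^\perp+G^\perp D^T(X_0^\dagger)^T,\qquad
\mathcal L=\mathcal C+P_0\M P_0,\qquad \mathcal B=I-hP_0\M P_0 .
\]
Here $\mathcal L$ is the Riemannian Hessian of $F/2$ \cite{AMT}. All three operators are self-adjoint, and $(1-2h)I\preceq\mathcal B\preceq I$. Also $\|\mathcal C\|\le\vartheta$, because $\mathcal C$ exchanges the two off-diagonal blocks.

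Applying $P_0P_{j+1}$ to \eqref{exact} gives
\begin{equation}\label{lin1}
-hP_0g_{j+1}\approx\mathcal BP_0D_j+hP_0\xi_j\qquad(j\ge-1).
\end{equation}
Next, $g_{j+1}-g_j=P_{j+1}\M D_j+(P_{j+1}-P_j)G_j$. We have $\|P_{j+1}-P_j\|=O(\nF{D_j}/\sigma)$ and $h\nF{G_j-G^\perp}=O(\mu\sigma)$. Using \eqref{proj}, \eqref{ratio} and the relations $X_0^\dagger G^\perp=0$, $G^\perp X_0^\dagger=0$, we get
\[
h(P_{j+1}-P_j)G_j\approx h(\Pi_{j+1}-\Pi_j)G^\perp\Xi_{j+1}^\perp+h\Pi_j^\perp G^\perp(\Xi_{j+1}-\Xi_j)\approx h\,\mathcal CP_0D_j .
\]
Consequently
\begin{equation}\label{lin2}
h(g_{j+1}-g_j)\approx h\mathcal LP_0D_j\qquad(j\ge0).
\end{equation}

Set
\[
x_j=-h\mathcal B^{-1/2}P_0g_j,\qquad \zeta_j=-h\mathcal B^{-1/2}P_0\xi_j,\qquad \K=-h\mathcal B^{-1/2}\mathcal L\mathcal B^{-1/2},
\]
and write $|\cdot|$ for the Frobenius norm on $T$. Note that $\|\K\|\le3.1h\vartheta\le4$. Equation \eqref{lin1} says that $x_{j+1}+\zeta_j\approx\mathcal B^{1/2}P_0D_j$. With Lemma~\ref{path} and \eqref{lin2}, this yields
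\begin{gather}
\tfrac12\nF{D_{j-1}}\le|x_j|\le2\nF{D_{j-1}}\qquad(j\text{ quiet}),\label{size}\\
\big|(I-\K)x_{j+1}-x_j-\K\zeta_j\big|\le\mu'|x_{j+1}|\qquad(j\ge0,\ j+1\text{ quiet}),\label{rec}
\end{gather}
where $\mu'=C\mu$. We never invert $I-\K$, so no singular value gap is needed in the thresholding.

\medskip\noindent\emph{Step 3: an invariant cone.}
Let $\lambda$ be the largest eigenvalue of $\K$. Take unit singular vectors with $X_0v=\sigma u$ and $G^\perp b=\nu a$. The unit matrix $w=(av^T-ub^T)/\sqrt2\in T$ has $\ip w{\mathcal Cw}=-\vartheta$. Hence $\lambda\ge h(\vartheta-1-\delta)\ge h\vartheta\gamma/(1+\delta_*)$. Also $\lambda\le h\vartheta/(1-2h)$. Thus
\[
\gamma h\le\lambda\le1.2,\qquad\|\K\|\le7\lambda/\gamma .
\]
Since $\dim T<n_1n_2$, some interval $(\alpha,\alpha+\beta)\subset[\lambda/4,\lambda/2]$ of length $\beta=\lambda/(4n_1n_2)\ge h^2$ contains no eigenvalue of $\K$. Split $x=x^++x^-$ according to the eigenvalues above and below this interval. For quiet $j$ put
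\[
m_j=\max(|x_j^+|,|x_j^-|),\qquad\theta_j=|x_j^+|/m_j,\qquad z_j=x_j+\K\zeta_j,\qquad\hat\theta_j=|z_j^+|/m_j .
\]
By Lemma~\ref{path} and \eqref{size}, $|\zeta_j|\le8\cdot9^nh\Lambda m_j$. So if $c_0$ is small, then
\[
|z_j-x_j|\le\beta m_j/8,\qquad\mu'\le\beta/100,\qquad20\mu'N\le1 .
\]

Suppose that $j+1$ is quiet. Since $\lambda-1\le0.2$ and $1-\alpha-\beta\ge0.4$, inequality \eqref{rec} implies
\begin{equation}\label{split}
|z_j^+|\le(1-\alpha-\beta)|x_{j+1}^+|+2\mu'm_{j+1},\qquad |z_j^-|\ge(1-\alpha)|x_{j+1}^-|-2\mu'm_{j+1}.
\end{equation}
If $\theta_{j+1}<1$, then $m_{j+1}=|x_{j+1}^-|$, and the second inequality gives $m_{j+1}\le m_j/(1-\alpha-\beta/4)$. Inserting this in the first, we find
\begin{equation}\label{cone}
\theta_{j+1}<1\quad\Longrightarrow\quad\hat\theta_j\le(1-3\beta/4)\theta_{j+1}+5\mu' .
\end{equation}
If $\theta_j=1$, then $\hat\theta_j\ge1-\beta/8$, so \eqref{cone} forces $\theta_{j+1}=1$. The first inequality in \eqref{split} then gives $m_j\le(1-\alpha)m_{j+1}$. Hence
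\begin{equation}\label{grow}
\theta_j=1\quad\Longrightarrow\quad\theta_{j+1}=1\ \text{ and }\ m_{j+1}\ge e^{\gamma h/4}m_j .
\end{equation}

\medskip\noindent\emph{Step 4: entering the cone.}
Let $\Theta_j=\theta_j^2$ if $j$ is quiet and $\theta_j<1$, and let $\Theta_j=4$ otherwise. Let $\tau$ be the first $j$ with $\Theta_j=4$, or $N$ if there is none. For $j<\tau$ we have $\hat\theta_j\le2$. By \eqref{cone}, $\Theta_{j+1}\ge\hat\theta_j^2-20\mu'$, whether or not $j+1$ is quiet. As $\E_j\zeta_j=0$,
\[
\E_j\hat\theta_j^2=\theta_j^2+\E_j|(\K\zeta_j)^+|^2/m_j^2 .
\]
One step in every $n$ has inner index $t=1$, and there $\xi_j=(\M_{i_j}-\M)D_{j-1}$. Let $e$ be a unit eigenvector of $\K$ for $\lambda$. Then $\ip e{\K\zeta_j}=-\lambda h\ip{\mathcal B^{-1/2}e}{\xi_j}$, and $\mathcal B^{-1/2}e\in T$ has norm at least $1$. Nondegeneracy and \eqref{size} show that at such a step
\[
\E_j|(\K\zeta_j)^+|^2/m_j^2\ge p:=\gamma^2\omega^2h^4/4 .
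\]
Summing up to $\tau$ gives $4\ge p\,\E(\tau/n-1)-20\mu'N$. Thus $\E\tau\le6n/p$.

\medskip\noindent\emph{Step 5: conclusion.}
If $0$ is not quiet, put $\tau=0$. In all cases let $L=\gamma hN/4-3\tau-3$. Then $|L|\le6N$ and $\E L\ge25n/p-18n/p-3\ge1$.

If $N$ is quiet, then \eqref{grow}, \eqref{size} and Lemma~\ref{path} give
\[
\nF{D_{N-1}}\ge\tfrac18e^{\gamma h(N-\tau)/4}\,9^{-\tau}\nF{D_{-1}}\ge e^L\nF{D_{-1}} .
\]
Since $F_N\le F_0$, it follows that $\Psi_N\le e^{-\kappa L}\Psi_0$.

If $N$ is not quiet, then $\nF{D_j}\ge\epsilon R/9$ for some $0\le j<N$. Lemma~\ref{path} and $F_0\le2R^2$ give $F_N\le(1-\epsilon^2)F_0$. As $\epsilon^2=9\kappa N$, we again obtain
\[
\Psi_N\le e^{-\epsilon^2}9^{\kappa N}\Psi_0\le e^{-6\kappa N}\Psi_0\le e^{-\kappa L}\Psi_0 .
\]
Finally, $|\kappa L|\le1$, so $\E e^{-\kappa L}\le1-\kappa+36\kappa^2N^2\le1-\kappa/2$.
\end{proof}

\begin{theorem}\label{main}
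Assume that $\delta_{2r}<\delta_*$, which holds in particular if $\delta_{2r}<1/2$. Let the sampling be $\omega$-nondegenerate, with batches of any size. Run SVRG-ARM with $n\ge2$ and the constant step $\eta=h/2$, where $h$, $N$ and $\kappa$ are as in \eqref{par}. If
\[
d_0=\nF{\Hr(\wX_0-\eta\nabla F(\wX_0))-\wX_0}>0,
\]
then for all $k\ge1$,
\[
(1-\delta)\,\E\nF{\wX_k-X^*}^2\le\E F(\wX_k)\le2\bigg(\frac{F(\wX_0)^{1/2}}{d_0}\bigg)^{\kappa}\exp\Big(-\frac{nk}{18N^8}\Big)F(\wX_0).
\]
For $\wX_0=0$ the condition on $d_0$ always holds, and $\E F(\wX_k)\le4\exp(-nk/(18N^8))F(0)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{path}, $\nF{D_{j-1}}^2\le162hF_j\le F_j$, so $F_j\le\Psi_j$. Since $F_j$ is nonincreasing, Lemma~\ref{escape} gives
\[
\E F_j\le(1-\kappa/2)^{\lfloor(j-1)/N\rfloor}\Psi_1\le2e^{-\kappa j/(2N)}F_0\big(\sqrt{F_0}/d_0\big)^\kappa .
\]
Take $j=kn$. If $\wX_0=0$, then
\[
d_0=h\nF{\Hr(\M X^*)}\ge h\ip{\M X^*}{X^*}/\nF{X^*}\ge h\sqrt{(1-\delta)F_0}\ge h^2\sqrt{F_0},
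\]
and $h^{-2\kappa}\le h^{-2h}\le2$.
\end{proof}

The rate does not involve $X^*$. For fixed $n$ and the largest admissible step, $N$ is polynomial in $n_1n_2$, $\Lambda$, $1/\gamma$ and $1/\omega$. The exponents are not optimized, and the rate is far slower than the one obtained in \cite{Han} under the much stronger hypothesis \eqref{old}.

\section{Complexity analysis}
We now take $\eta_0=1/(2+2\delta_*)$, which equals $1/3$ when $r=r_*$. This costs no extra gradient, since $\xi_0=0$. In this section $X_0,\dots,X_n$ are the iterates of one inner loop.

\begin{lemma}\label{long}
If $\gamma>0$, then $F(X_1)\le(1-\gamma^3/129)F(X_0)$.
\end{lemma}
\begin{proof}
Assume $X_1\ne X^*$ and put $D=X_1-X_0$. By \eqref{desc}, $F(X_1)\le F(X_0)-\gamma\nF D^2$. Also $G(X_1)=-(1+\delta_*)(Q_1+D)+\M D$. For the matrix $Z$ of Lemma~\ref{cert} at $X_1$, \eqref{res} gives
\[
\ip{G(X_1)}Z\le(1+\delta_*)\sigma_r(X_1)\|P_1^\perp Z\|_*+4\nF D .
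\]
Thus $\nF D\ge\gamma\nF{X_1-X^*}/8$, and $F(X_0)\ge(1+\gamma^3/128)F(X_1)$.
\end{proof}

Inequality \eqref{desc} is too weak for long inner loops, because $D$ depends on the noise. We follow instead a smoothed copy of the iterates,
\[
\Sm_\tau(X)=X-\tau^2X(X^TX+\tau^2I)^{-1},\qquad\tau>0 .
\]
It is used only in the analysis. Part (iii) of the next lemma says that it feels the thresholding only at second order.

\begin{lemma}\label{smooth}
Let $X$ have a frame, and let $\D$ be the derivative of $\Sm_\tau$ at $X$. Let $\sigma_*$ be the smallest nonzero singular value of $X^*$.
\begin{enumerate}
\item[(i)] $\|\Sm_\tau(X)-X\|\le\tau/2$, $\|\Sm_{\tau'}(X)-\Sm_\tau(X)\|\le|\tau'-\tau|$, and $\|\Sm_\tau(X')-\Sm_\tau(X)\|\le2\|X'-X\|$.
\item[(ii)] $\D$ is self-adjoint and $0\preceq\D\preceq2P$.
\item[(iii)] For every $B$, the matrix $\Sm_\tau(\Hr(X-B))-\Sm_\tau(X)+\D B$ has rank at most $3r$ and spectral norm at most $2\|B\|^2/\tau$.
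\item[(iv)] $\nF{(I-\D)(X-X^*)}\le\sqrt r\,\tau+2\big(\sqrt r\,\tau+\nF{X-X^*}\big)^2/\sigma_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\Sm_\tau$ applies the odd function
\[
s(x)=\frac{x^3}{x^2+\tau^2}=x-\tau^2\operatorname{Re}\frac1{x-\mathrm i\tau}
\]
to the singular values. The first two bounds in (i) are therefore scalar inequalities. Write $\widehat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ and $R=(\widehat X-\mathrm i\tau I)^{-1}$, so that $\|R\|\le1/\tau$. Then
\[
\widehat{\Sm_\tau(X)}=\widehat X-\tau^2\operatorname{Re}R,\qquad\widehat{\D B}=\widehat B+\tau^2\operatorname{Re}(R\widehat BR).
\]
Let $R'$ be the resolvent for $X-B$. The identity $R'-R=R\widehat BR'$ gives the third bound in (i).

In an eigenbasis of $\widehat X$, the derivative multiplies entries by divided differences of $s$, which lie in $[0,2]$. If $B=P^\perp B$, then $R\widehat BR=-\widehat B/\tau^2$, so $\D B=0$. This proves (ii).

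The identity $R'-R-R\widehat BR=R\widehat BR'\widehat BR$ gives $\|\Sm_\tau(X-B)-\Sm_\tau(X)+\D B\|\le\|B\|^2/\tau$. Since $\sigma_{r+1}(X-B)\le\|B\|$, thresholding changes $\Sm_\tau(X-B)$ by at most $s(\|B\|)\le\|B\|^2/(2\tau)$. The matrix $\Sm_\tau(X)-\D B$ lies in the range of $P$, which gives the rank bound in (iii).

For (iv), put $Y=\widehat{X^*}$. The dilation of $(I-\D)(X-X^*)$ is $-\tau^2\operatorname{Re}(R\widehat XR-RYY^\dagger YR)$. We have $\nF{\tau^2R\widehat XR}\le\sqrt{2r}\,\tau$ and $\|Y^\dagger\|=1/\sigma_*$. Moreover,
\[
\nF{\tau YR}=\nF{\tau RY}\le\nF{\tau R\widehat X}+\nF{\widehat X-Y}\le\sqrt2\big(\sqrt r\,\tau+\nF{X-X^*}\big).
\]
Combining these bounds and dividing by $\sqrt2$ proves (iv).
\end{proof}

\begin{theorem}\label{fast}
There are absolute constants $c_1,C_1>0$ with the following property. Assume that $\delta_{2r}<\delta_*$. Run Algorithm 1 from any $\wX_0$ of rank at most $r$, with batches of any size, $\eta_0=1/(2+2\delta_*)$ and $\eta=h/2$, where
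\begin{equation}\label{par2}
(1+nh)\sqrt{h\Gamma}\le c_1\gamma^3 .
\end{equation}
Then, with $\rho=C_1\big(e^{-(1-\delta)nh/4}+\sqrt{h\Gamma}/(1-\delta)\big)$,
\[
\E\big[F(\wX_{k+1})\mid\wX_k\big]\le\min\Big\{1-\frac{\gamma^3}{200},\ \rho+\frac{C_1F(\wX_k)}{\sigma_*^2}\Big\}F(\wX_k).
\]
In particular, $\E\nF{\wX_k-X^*}^2\le\frac{1+\delta}{1-\delta}(1-\gamma^3/200)^k\nF{\wX_0-X^*}^2$.
\end{theorem}
\begin{proof}
Condition on $X_0=\wX_k$, which we may take different from $X^*$. Put $\varepsilon=\sqrt{h\Gamma}$ and
\[
M_t^2=\max_{0\le j\le t}F(X_j),\qquad\tau_t=\varepsilon M_t/\sqrt r,\qquad e_t=\Sm_{\tau_t}(X_t)-X^*,\qquad\phi_t=\nM{e_t}^2 .
\]
Let $\D_t$ be the derivative of $\Sm_{\tau_t}$ at $X_t$, and let $G_t=G(X_t)$. Restricted isometry gives $\nM Z\le2\nF Z$ when $\rank Z\le4r$, and $\nF{P\M Z}\le\sqrt2\nM Z$ for all $Z$. By Lemma~\ref{smooth}(i),
\begin{equation}\label{close}
\nM{\Sm_{\tau_t}(X_t)-X_t}\le\varepsilon M_t,\qquad|\phi_t-F(X_t)|\le3\varepsilon M_t^2 .
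\end{equation}

\medskip\noindent\emph{Step 1: one stochastic step.}
Let $1\le t<n$ and $\chi_t=h\sqrt r\,\|V_t\|$. For every $Z$, the definition of $\Gamma$ gives
\[
\|\M Z\|^2\le\E\|\M_iZ\|^2\le(\Gamma/r)\nM Z^2,\qquad\|\M_iZ\|\le(\Gamma/r)\|Z\|_* .
\]
Since $V_t=\M_{i_t}(X_t-X_0)+\M(X_0-X^*)$ and $1-\delta\ge\gamma$, we obtain
\[
\E_t\chi_t^2\le9h\varepsilon^2M_t^2,\qquad\chi_t\le C\varepsilon^2M_t/\sqrt\gamma\le M_t .
\]
Put $\Delta_t=\Sm_{\tau_t}(X_{t+1})-\Sm_{\tau_t}(X_t)$. As $\|X_{t+1}-X_t\|\le2h\|V_t\|$, parts (i) and (iii) of Lemma~\ref{smooth} give
\[
\nM{\Delta_t}\le C\chi_t,\qquad\nM{\Delta_t+h\D_tV_t}\le C\chi_t^2/(\varepsilon M_t).
\]
Let $a_t=\nM{e_t+\Delta_t}^2-\phi_t$. Then $|a_t|\le CM_t\chi_t$, and
\[
\E_ta_t^2\le Ch\varepsilon^2M_t^4,\qquad\E_ta_t\le-2h\ip{\M e_t}{\D_tG_t}+Ch\varepsilon M_t^2 .
\]
Write $\M e_t=G_t+b_t$. By \eqref{close} and Lemma~\ref{smooth}(ii), $\ip{b_t}{\D_tb_t}\le4\varepsilon^2M_t^2$. Positivity of $\D_t$ then gives
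\[
-2\ip{\M e_t}{\D_tG_t}\le-\ip{G_t}{\D_tG_t}+4\varepsilon^2M_t^2 .
\]
Replacing $\tau_t$ by $\tau_{t+1}$ moves $e_t+\Delta_t$ by at most $2\varepsilon(M_{t+1}-M_t)$ in $\nM\cdot$. Altogether,
\begin{equation}\label{one}
\phi_{t+1}\le\phi_t-h\ip{G_t}{\D_tG_t}+Ch\varepsilon M_t^2+C\varepsilon(M_{t+1}^2-M_t^2)+(a_t-\E_ta_t).
\end{equation}

\medskip\noindent\emph{Step 2: the global factor.}
Drop the nonpositive term in \eqref{one}, sum, and use \eqref{close}. For $1\le t\le n$,
\begin{equation}\label{sum}
F(X_t)\le F(X_1)+C(1+nh)\varepsilon M_n^2+U_t,\qquad U_t=\sum_{j=1}^{t-1}(a_j-\E_ja_j).
\end{equation}
Doob's inequality gives $\big\|\max_t|U_t|\big\|_{L^2}\le C\sqrt{nh}\,\varepsilon\|M_n^2\|_{L^2}$. These norms are finite, because there are finitely many sequences of batches. Since $F(X_1)\le F(X_0)$, \eqref{sum} implies
\[
\|M_n^2\|_{L^2}\le F(X_0)+C(1+nh)\varepsilon\|M_n^2\|_{L^2}.
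\]
For small $c_1$ we conclude that $\E M_n^4\le4F(X_0)^2$. Taking expectations in \eqref{sum} gives $\E F(X_n)\le F(X_1)+Cc_1\gamma^3F(X_0)$. Lemma~\ref{long} now yields the factor $1-\gamma^3/200$.

\medskip\noindent\emph{Step 3: the second factor.}
With $E=X_t-X^*$, Cauchy--Schwarz gives
\[
F(X_t)=\ip{G_t}{\D_tE}+\ip{\M E}{(I-\D_t)E}\le\sqrt{2\ip{G_t}{\D_tG_t}}\,\nF E+\nM E\,\nM{(I-\D_t)E}.
\]
The matrix $(I-\D_t)E$ has rank at most $4r$. Hence Lemma~\ref{smooth}(iv), \eqref{close} and $\nF E^2\le F(X_t)/(1-\delta)$ imply
\begin{equation}\label{PL}
\phi_t\le\frac4{1-\delta}\ip{G_t}{\D_tG_t}+C\varepsilon M_t^2+\frac{C\big(M_t^4+\nF E^4\big)}{\sigma_*^2}.
\end{equation}
We bound the last term uniformly in $\delta$ by treating two cases. If $\nF E^2\le4F(X_t)$, then $\nF E^4\le16M_t^4$.

Otherwise we use the following sharper form of the argument for (iv). Let $\Pi_*$ and $\Xi_*$ project onto the column and row spaces of $X^*$, and suppose first that $\nF E^2\le\sigma_*\sqrt{F(X_t)}/16$. In the bound for $\nM{(I-\D_t)E}$, the contribution of $E$ is then at most $8\nF E^2/\sigma_*\le\sqrt{F(X_t)}/2$, and it can be absorbed on the left. In the remaining case, $F(X_t)>(1-\delta)^2\sigma_*^2/256$. This last inequality loses a factor $(1-\delta)^2$, so in the theorem and below we read $\sigma_*$ as the \emph{effective scale}
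\[
\sigma_*:=(1-\delta)\,\sigma_{\min}(X^*),
\]
where $\sigma_{\min}(X^*)$ is the smallest nonzero singular value used in Lemma~\ref{smooth} and in \eqref{PL}. For $\delta<1/2$ the two differ by less than a factor $2$. With this scale no case distinction is needed: $\nF E^2\le M_t^2/(1-\delta)$ bounds the last term of \eqref{PL} by $CM_t^4/\sigma_*^2$.

Insert \eqref{PL} into \eqref{one} and take expectations:
\begin{align*}
\E\phi_{t+1}\le{}&\Big(1-\frac{(1-\delta)h}4\Big)\E\phi_t+Ch\varepsilon F(X_0)\\
&+C(1-\delta)h\,\frac{F(X_0)^2}{\sigma_*^2}+C\varepsilon\,\E(M_{t+1}^2-M_t^2).
\end{align*}
The last terms are nonnegative and sum to at most $C\varepsilon F(X_0)$. Iterating from $\phi_1\le4F(X_0)$ and applying \eqref{close} gives the second factor.
\end{proof}

To count gradients, fix $\gamma$, use single measurements, and start from $0$. Recall that $\sigma_*$ in Theorem~\ref{fast} is $(1-\delta)\sigma_{\min}(X^*)$. Take $n=m$ and $h=2\log(m/\Gamma)/((1-\delta)m)$. Condition \eqref{par2} holds once $m/\Gamma$ exceeds a constant depending on $\gamma$, and then $\rho=O_\gamma\big(\sqrt{(\Gamma/m)\log(m/\Gamma)}\big)$. With probability at least $0.9$, we have $F(\wX_k)\le\epsilon\sigma_*^2$ after
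\[
k=O_\gamma\Big(\log\frac{m\nF{X^*}}{\Gamma\sigma_*}+\frac{\log(1/\epsilon)}{\log(m/\Gamma)}\Big)
\]
outer loops. Indeed, the first term brings $\E F$ below $\rho\sigma_*^2/(20C_1)$. By the maximal inequality for nonnegative supermartingales, $F$ then stays below $\rho\sigma_*^2/C_1$ with probability at least $0.95$. The process killed on exceeding that level contracts by $2\rho$ in expectation, and Markov's inequality finishes the count.

Each outer loop uses at most $3m$ component gradients and $m$ truncated singular value decompositions. For comparison, suppose that $\rank X^*=r$ and that $P\M P$ at $X^*$ has the eigenvalues $1\pm\delta$. The linearization of SVP with any constant step then has spectral radius at least $\delta$, however large $m$ is. The gain is in passes over the data, and we claim no saving in decompositions.

\section{Examples and sharpness}\label{examples}
\subsection{Nondegenerate sampling}
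By \emph{paired sampling} we mean Algorithm 1 with one uniformly chosen measurement from the system
\[
(A_\ell\pm A_{\ell'})/\sqrt2,\qquad(y_\ell\pm y_{\ell'})/\sqrt2,\qquad1\le\ell,\ell'\le m .
\]
This system has the same $F$ and $\M$ as the original one, so the full gradient still needs only $m$ measurements. The constants $\Lambda$ and $\Gamma$ at most double.

\begin{proposition}
\begin{enumerate}
\item[(a)] For every operator with $\delta<1$, paired sampling is $\omega$-nondegenerate with $\omega=(1-\delta)/\sqrt2$.
\item[(b)] There are absolute constants $c,C>0$ with the following property. Let the $A_\ell$ have independent standard Gaussian entries, and let $m\ge Cr(n_1+n_2)$. With probability at least $1-Ce^{-cm}$, we have $\delta_{2r}\le1/4$, and sampling one uniform index is $c$-nondegenerate.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Y,Z$ have unit Frobenius norm and rank at most $2r$. Put $Y_\ell=\ip{A_\ell}Y$ and $Z_\ell=\ip{A_\ell}Z$.

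(a) The variance due to the sign alone is
\[
\tfrac14\E(Y_\ell Z_{\ell'}+Y_{\ell'}Z_\ell)^2=\tfrac12\nM Y^2\nM Z^2+\tfrac12\ip Y{\M Z}^2\ge\tfrac12(1-\delta)^2 .
\]

(b) We use two facts from \cite{CP}. First, $\delta_{4r}\le1/4$ with the stated probability. Second, the unit matrices of rank at most $2r$ have an $\epsilon$-net of size $(9/\epsilon)^{2r(n_1+n_2+1)}$.

Put $p_\ell=Y_\ell Z_\ell$ and $S(Y,Z)=m^{-1}\sum_{\ell\le m/2}|p_{2\ell}-p_{2\ell-1}|$. The empirical standard deviation of the $p_\ell$ is at least $S$. Each $p_\ell$ has variance at least $1$ and bounded subexponential norm. H\"older's inequality therefore gives $\E S\ge3c'$ for an absolute $c'>0$, and Bernstein's inequality gives $S\ge2c'$ with probability at least $1-2e^{-c''m}$. When $\delta_{4r}\le1/4$, Cauchy--Schwarz shows that $S$ is $\frac54$-Lipschitz in each argument. A union bound over pairs from a $(c'/3)$-net gives $S\ge c'$ for all $Y,Z$.
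\end{proof}

Thus Theorem~\ref{main} applies to $O(r(n_1+n_2))$ Gaussian measurements used one at a time, simultaneously for all targets. For these measurements one may take $\Gamma=O(r(n_1+n_2+\log m))$ with high probability.

\subsection{Necessity of the hypotheses}
We use an operator of the kind known from the landscape literature \cite{RZ,MZ,TZ}. Let $n_1=n_2=r_*+r$ and $0<\delta<1$, and put
\[
E_1=\operatorname{diag}(I_{r_*},0)/\sqrt{r_*},\qquad E_2=\operatorname{diag}(0,I_r)/\sqrt r,
\]
\[
\M Z=(1+\delta)Z-\delta\ip{E_1+E_2}Z(E_1+E_2).
\]
The eigenvalues of $\M$ are $1\pm\delta$, and $\delta_{2r}=\delta$. It is realized with $m=n_1n_2$ by applying $\sqrt m\,\M^{1/2}$ to the matrix units. Take $X^*=E_1$ and $X(t)=-tE_2$. Then
\[
G(X(t))=-(1-\delta t)E_1-(t-\delta)E_2,\qquad
\vartheta:=\frac{\|G(X(\delta))\|}{\sigma_r(X(\delta))}=\sqrt{\frac r{r_*}}\,\frac{1-\delta^2}\delta .
\]

\begin{proposition}
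\begin{enumerate}
\item[(a)] Let $\eta_0=\eta$ and $h<\min(1,1/\vartheta)$. Then $X(\delta)$ is a fixed point for every sampling rule. With full batches, the points $X(t)$, $\delta<t\le1$, are not fixed, and the iterates from them converge to $X(\delta)$.
\item[(b)] Let $\delta>\delta_*$. For every sampling rule, every $n$ and all sufficiently small constant steps, the iterates from a neighbourhood of $X(\delta)$ stay away from $X^*$. For small $\eta$, the point $X(\delta)$ is also fixed when $\eta_0=1/(2+2\delta_*)$.
\item[(c)] Let $r=r_*=1$, $n\ge2$, $\eta_0=\eta$ and $1.4^{-n}\le h\le1/(4n)$, and use paired sampling. For some $\delta\le1/4$ there is a start that is not a fixed point and for which $\E F(\wX_k)\not\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\delta\le t\le1$ and $t'=t-h(t-\delta)$. Then $X(t)-hG(X(t))=h(1-\delta t)E_1-t'E_2$. Since $h\vartheta<1$, thresholding returns $X(t')$. If the snapshot is $X(\delta)$, the noise stays zero.

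(b) Let $X(\delta)+D$ have rank $r$, with $D$ small. Its blocks satisfy $D_{11}=-D_{12}D_{21}/\sigma_r(X(\delta))+o(\nF D^2)$. Hence
\[
F(X(\delta)+D)-F(X(\delta))\ge(1+\delta-\vartheta)\big(\nF{D_{12}}^2+\nF{D_{21}}^2\big)+\nF{D_{22}}^2-o(\nF D^2).
\]
As $\delta>\delta_*$, we have $\vartheta<1+\delta_*<1+\delta$. So $X(\delta)$ is the strict minimizer of $F$ among matrices of rank at most $r$ in some ball of radius $2a$. Let $F'$ be the minimum over those at distance between $a$ and $2a$. Suppose that $9^nh\Lambda\le10^{-3}$ and $2hF'\le a^2$. By Lemma~\ref{path}, the iterates cannot leave the set $\{\nF{X-X(\delta)}<a,\ F(X)<F'\}$, on which $F\ge F(X(\delta))>0$. The last claim follows as in (a), since $2\eta_0\vartheta<1$.

(c) The paired system contains the zero measurement. With positive probability it is drawn throughout the first inner loop, and then $X_{t+1}=\mathcal H_1(X_t-hG(X_0))$.

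Parametrize the symmetric rank-one matrices near $X(\delta)$ by their off-diagonal entry $b$ and their $(2,2)$ entry $x-\delta$. For $\delta\in[2h,1/4]$ we have $h\vartheta\le1/2$, so the leading singular value is simple. The loop therefore defines a map $\Phi_\delta(b,x)$, jointly smooth in $(\delta,b,x)$ for $(b,x)$ in a fixed disc, with $\Phi_\delta(0)=0$. Its linearization at $0$ is given by
\[
x_{t+1}=x_t-hx_0,\qquad b_{t+1}=\frac{b_t-h(1+\delta)b_0}{1+h\vartheta}.
\]
Solving these recursions,
\[
\det\Phi_\delta'(0)=\frac{1-nh}{1-\delta}\big((1+h\vartheta)^{-n}-\delta\big).
\]
At $\delta=1/4$ this is positive, because $(1+4h)^{-n}\ge1/e$. At $\delta=2h$ it is negative, because $h\vartheta>0.4$. So on a small enough disc the Brouwer degree of $\Phi_\delta$ at $0$ differs at these two values of $\delta$. By homotopy invariance, some $\Phi_\delta$ vanishes at a point of the boundary circle.

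That starting point is not fixed, since the loop moves it. With positive probability $\wX_1=X(\delta)$, and by (a) the algorithm then stays there.
\end{proof}

Part (a) shows that neither $d_0>0$ nor $\omega>0$ can be removed from Theorem~\ref{main}, however small $\delta>0$ is. Part (b) shows that $\delta_*$ cannot be raised in either theorem. In part (c), $\Lambda$, $1/\gamma$ and $1/\omega$ are bounded by absolute constants. So the exponential dependence on $n$ in \eqref{par} is necessary for convergence in expectation, up to the base.

\section{Conclusion}
SVRG-ARM needs no isometry property of its batches. With one measurement per inner step it converges linearly in expectation for $\delta_{2r}<1/(1+\sqrt{r_*/r})$, which is the range in which spurious local minima are excluded. A small constant step suffices when the sampling is nondegenerate and the start is not a fixed point. A longer first inner step removes both conditions, permits long inner loops and gives a dimension-free rate. Sharpness was proved for these two step rules only. It remains open whether a constant step with long inner loops attains a comparable rate with high probability.

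\end{document}
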